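# The NCA Contrastive Loss through the Lens of Renewal Theory: One Stationary Point for Any Number of Positives

Claude

*Autonomous unpublished manuscript*

## Abstract

With one positive per anchor, the contrastive loss is convex in the similarity scores and is minimized by the log-likelihood ratio. The neighborhood component analysis (NCA) loss sums $M$ positives inside the logarithm, and both facts fail once $M\ge2$. We ask what this loss learns and whether it has spurious optima. For all numbers of i.i.d. positives and negatives on a finite space, we prove that the population loss has exactly one stationary point up to a shift of the scores. Gradient descent reaches it from every initialization, and it ranks candidates in the Bayes-optimal order. The proof uses a renewal equation to bound the Hessian below by an integral of squares. We also show that the optimal value is determined, to within one nat, by the best of $M$ likelihood ratios. Finally, adding a single-positive term, as in the integrated loss of Ko et al., preserves uniqueness for $M\le4$ but can create exponentially many spurious local minima for $M\ge100$.

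## 1 Introduction

A contrastive learner assigns a score $\theta_y$ to each candidate, or *key*, $y$ for a given anchor $x$. Typically $\theta_y=f(x)^Tf(y)/t$ for an encoder $f$ and a temperature $t$. Positive keys come from a distribution $P$, such as the augmentations of $x$, and negative keys come from a background distribution $Q$. Starting from NCA (Goldberger et al., 2004), Ko et al. (2022) proposed to draw $M$ positives $Y_j^+\sim P$ and $N$ negatives $Y_i^-\sim Q$ and to minimize

(NCA loss)
$$
\mathcal L_{M,N}(\theta)=\mathbb E\left[-\log\frac{S^+}{S^++S^-}\right],\qquad S^+=\sum_{j=1}^M e^{\theta_{Y_j^+}},\quad S^-=\sum_{i=1}^N e^{\theta_{Y_i^-}}. \tag{1}
$$

This is their $\mathcal L_{\rm NCA}(g_0,M)$ for one anchor. We take all draws to be independent.

The case $M=1$ is the InfoNCE or SimCLR loss. It is convex in $\theta$, and its minimizers are $\log r+\text{const}$, where $r_y=p_y/q_y$ is the likelihood ratio. Much of the theory of contrastive learning starts from these two facts.

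For $M\ge2$ convexity is lost. Take two keys with $\theta=(0,v)$, $p_2=\epsilon$ and $q_2=\epsilon^2$. Up to a constant and an $O(\epsilon^2)$ error, the loss is $\epsilon M\log(1+N/(e^v+M-1))$. This function of $v$ is bounded and nonconstant, so it is not convex.

There is also a reason to expect many local minima. The gradient on a positive is proportional to its current share of $S^+$, so positives with high scores are reinforced most. Training might therefore lock onto whichever positives the initialization favors. We show that this does not happen for (1) when the scores are free, although it does for closely related losses.

Our contributions are the following.

- We connect the NCA loss to a renewal equation and prove that it has **a single stationary point** for all $M$ and $N$. This point ranks keys by $r$. The result extends to wide two-tower encoders and to supervised mini-batch NCA.
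- We identify **what the extra positives change**. For weak signals the optimal score is $M\log r$ to first order. In general, the optimal loss is within one nat of an explicit function of $\max_{j\le M}r_{Y_j^+}$, averaged over the positives.
- We show that **the exact form of the loss matters**. Uniqueness can fail if one adds a single-positive term, stratifies the positives, or averages them instead of summing them.

## 2 Related Work

**Losses with several positives.** Sums of positives inside the logarithm also appear in the soft nearest neighbor loss (Frosst et al., 2019), MIL-NCE (Miech et al., 2020) and the "inside" supervised contrastive loss (Khosla et al., 2020). Ko et al. (2022) study the generalization of (1) but do not characterize its minimizers. Wang et al. (2026) analyze its gradient on one batch and observe that the highest-scoring positive dominates. Shidani et al. (2024) derive information bounds for other multi-view losses. To our knowledge, the stationary points of (1) have not been determined for any $M\ge2$.

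**Population optima.** The optimum for $M=1$ is due to Oord et al. (2018) and Ma & Collins (2018); see also Poole et al. (2019). Li et al. (2026) prove ranking consistency and a calibration inequality for one positive and infinitely many negatives. Nakada & Cai (2026) allow several positives but average them outside the logarithm, which gives the same population loss as $M=1$. All these objectives are convex in the scores.

**Loss landscapes.** Laurent & von Brecht (2018) and Behnia & Thrampoulidis (2024) exclude spurious minima for deep linear networks and for supervised contrastive learning with unconstrained features. There the loss is convex in the outputs or the Gram matrix, and the nonconvexity comes from the parametrization. In (1) it comes from the loss itself.

**Tools.** Auxiliary exponential variables are standard for Bradley–Terry models (Caron & Doucet, 2012). Lemma B.1 is a continuous form of a classical sign criterion for quotients of power series (Kaluza, 1928; Jurkat, 1954). Deducing uniqueness from definiteness at all stationary points is familiar in likelihood theory (Mäkeläinen et al., 1981). Our new step is the Hessian inequality (5).

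## 3 A Renewal Equation for the NCA Loss and a General Uniqueness Theorem

Section 3.1 rewrites stationarity through a renewal equation. Section 3.2 gives the main theorem, and Section 3.3 extends it to random and mixed batch compositions. Proofs are in the appendices.

**Setting.** The key space $\mathcal Y$ is finite, $Q$ has full support, and $\mathcal Y_+$ is the support of $P$. The loss is strictly increasing in the score of any key outside $\mathcal Y_+$, so we fix those scores at $-\infty$. Thus $\theta\in\mathbb R^{\mathcal Y_+}$, and $w_y=e^{\theta_y}$ vanishes outside $\mathcal Y_+$. Adding a constant to $\theta$ does not change the loss, and we count points up to such shifts. We write
$$
\hat F(z)=\int_0^\infty e^{-zs}F(s)\,ds,\qquad (F*k)(s)=\int_0^sF(s-u)k(u)\,du .
$$

### 3.1 Bridging from stochastic neighbors to a renewal equation

In NCA, the anchor picks a neighbor with probability proportional to $w$. The derivative $\partial\mathcal L_{M,N}/\partial\theta_y$ is the probability of picking $y$ from the whole batch, minus the probability of picking it from the positives alone. So $\theta$ is stationary exactly when adding the negatives leaves the law of the neighbor unchanged.

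To make this condition explicit, put
$$
\phi(s)=\sum_yp_ye^{-sw_y},\quad \psi(s)=\sum_yq_ye^{-sw_y},\quad A=N\phi^M\psi^{N-1},\quad B=M\phi^{M-1}(1-\psi^N). \tag{2}
$$
Appendix A shows that
$$
\frac{\partial\mathcal L_{M,N}}{\partial\theta_y}=w_y\big[q_y\hat A(w_y)-p_y\hat B(w_y)\big]. \tag{3}
$$
The function $A$ is log-convex and $B/A$ is nondecreasing. These properties imply that the renewal equation $B=A*k$ has a *nonnegative* solution $k$. Stationarity then becomes
$$
\frac{q_y}{p_y}=\int_0^\infty k(u)e^{-uw_y}\,du\qquad(y\in\mathcal Y_+). \tag{4}
$$
In words, on $\mathcal Y_+$ the negative distribution is a mixture of exponential tilts of the positive one.

### 3.2 Uniqueness of the stationary point

Since $k$ depends on $\theta$, equation (4) is still a nonlinear system. We use it to control curvature. At any stationary point and for any direction $h$, we prove
$$
\nabla^2\mathcal L_{M,N}[h,h]\ \ge\ \int_0^\infty C(s)\sum_{y\in\mathcal Y_+}p_yw_y^2e^{-sw_y}\big(h_y-\mu_P(s)\big)^2\,ds. \tag{5}
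$$
Here $C(s)=\int_0^sA(s-u)\,u\,k(u)\,du\ge0$, and $\mu_P(s)$ is a weighted mean of $h$. Every stationary point is therefore a strict local minimum, and a coercive function with this property has only one.

**Theorem 3.1.** *For all $M,N\ge1$ and all $P,Q$ as above, the following hold.*

*(a) $\mathcal L_{M,N}$ has exactly one stationary point $\theta^\star$. It is the global minimizer, and the Hessian there is positive on every nonconstant direction.*

*(b) Gradient descent on $\theta$ with a fixed step size in $(0,1]$ converges to $\theta^\star$ from every initialization.*

*(c) Equation (4) holds at $\theta^\star$ with a continuous $k\ge0$. In particular, $\theta^\star_y>\theta^\star_{y'}$ if and only if $r_y>r_{y'}$.*

By the Neyman–Pearson lemma, $\theta^\star$ attains the optimal ROC curve for separating $P$ from $Q$. When $M=1$, the function $k$ is constant and (4) is the familiar formula $w\propto r$.

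The theorem carries over to wide encoders. Let $\mathcal X$ be a finite set of anchors, each of positive probability and with full-support laws $P_x,Q_x$. Average (1) over the anchors, using scores $f(x)^Tg(y)$ with free vectors $f(x),g(y)\in\mathbb R^d$.

**Corollary 3.2.** *If $d\ge\min\{|\mathcal X|,|\mathcal Y|\}$, every $(f,g)$ with zero gradient and positive semidefinite Hessian is a global minimizer. At such a point, the likelihood ratios $(P_x(y)/Q_x(y))_{x\in\mathcal X}$ are a function of $g(y)$.*

In particular, if each $Q_x$ is the marginal law of the positives, then $g(y)$ is a sufficient statistic for the anchor, whatever the value of $M$.

### 3.3 A framework for random and mixed batches

A *design* is a nonzero polynomial $\Gamma(a,b)=\sum_{m,n\ge1}c_{mn}a^mb^n$ with $c_{mn}\ge0$. Its loss is $\mathcal L_\Gamma=\sum c_{mn}\mathcal L_{m,n}$. Writing partial derivatives as subscripts, we call $\Gamma$ *regular* if
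$$
\rho(a,b)=\frac{\Gamma_a(a,1)-\Gamma_a(a,b)}{\Gamma_b(a,b)}
$$
is nonincreasing in $a$ on $(0,1]^2$. This condition does not involve $P$ or $Q$.

**Theorem 3.3.** *The conclusions of Theorem 3.1 hold for $\mathcal L_\Gamma$ whenever $\Gamma$ is regular, with step sizes in $(0,1/\Gamma(1,1)]$.*

**Table 1.** Regular designs (verified in Appendix C).

| Loss | $\Gamma(a,b)$ | Regular when |
|---|---|---|
| NCA loss (1) | $a^Mb^N$ | always |
| Independent random counts $M,N\ge1$ | $\gamma_+(a)\gamma_-(b)$ | $\gamma_+$ is log-concave on $(0,1]$ |
| Supervised mini-batch NCA | $(\tau a+\bar\tau b)^\ell-(\tau a)^\ell-(\bar\tau b)^\ell$ | always |
| $\mathcal L_{M,N}+\alpha\mathcal L_{1,N}$ | $(a^M+\alpha a)b^N$ | $M\le4$, $\alpha\ge0$ |

In the third row, the anchor is compared with $\ell\ge2$ i.i.d. samples, each of its own class with probability $\tau=1-\bar\tau\in(0,1)$. Batches with no positive are skipped.

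## 4 Analytical Ablations

We now vary the ingredients of the loss one at a time. Proofs not given here are in Appendix D.

### 4.1 The effect of $M$

The optimal ranking does not depend on $M$, but the optimal scores do. For weak signals, $M$ acts as an inverse temperature.

**Proposition 4.1.** *Fix $M$, $N$ and $Q$. As $\epsilon=\|r-1\|_\infty\to0$,*
$$
\theta^\star_y-\theta^\star_{y'}=M(\log r_y-\log r_{y'})+O(\epsilon^2).
$$

For general signals we can locate the optimal value. Order the keys by $r$, breaking ties in a fixed way. Let $P^{(M)}$ be the law of the highest of $M$ positives, and let $r_{\max}=\max_jr_{Y_j^+}$.

**Theorem 4.2.** *Let $\Lambda=\mathbb E\log\big(1+\frac{N}{Mr_{\max}}\big)$. For all $M,N,P,Q$,*
$$
\Lambda-\log2\ \le\ \min_\theta\mathcal L_{M,N}(\theta)\ \le\ \mathcal L_{M,N}\Big(\log\frac{P^{(M)}}{Q}\Big)\ \le\ \Lambda+1-\frac1M .
$$

The improvement over chance is $\log(1+N/M)-\min\mathcal L_{M,N}$. For $M=1$, its average over anchors is the usual lower bound on mutual information. Theorem 4.2 shows that for large $N$ it lies within one nat of $\mathbb E\log r_{\max}$, the *best-of-$M$* pointwise information.

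For $M\ge2$ this quantity can exceed $D_{\rm KL}(P\|Q)$ by any amount. With $P=(\frac12,\frac12)$ and $Q=(\epsilon,1-\epsilon)$, where $\epsilon<\frac12$, the excess is $(\frac12-2^{-M})\log\frac{1-\epsilon}{\epsilon}$.

### 4.2 The effect of an added single-positive term

The integrated loss IntNaCl of Ko et al. (2022) adds to (1) a term with one adversarial positive, multiplied by $\alpha$. With unit sample weights and no perturbation, it becomes $\mathcal L_{M,N}+\alpha\mathcal L_{1,N}$. Each summand has one stationary point, and these two points rank the keys identically. By Table 1, the sum also has one stationary point when $M\le4$. For large $M$ it need not.

**Theorem 4.3.** *Let $M\ge100$, $N\ge1$ and $J\ge1$. There are $P,Q$ on $J+2$ keys for which $\mathcal L_{M,N}+\mathcal L_{1,N}$ has at least $2^J-1$ local minima that are not global.*

Regularity therefore cannot be dropped from Theorem 3.3.

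### 4.3 The effect of how positives are drawn and pooled

**Case (1): stratified positives.** Suppose there are two keys and the positives are always one copy of each. Let $N=1$ and $Q=(\frac25,\frac35)$. In terms of $z=w_1/(w_1+w_2)$, the loss is $\frac25\log(1+z)+\frac35\log(2-z)$, which is concave with its maximum at $z=\frac15$. Gradient flow started at $z<\frac15$ tends to $z=0$. This limit is suboptimal and ranks the keys in the wrong order.

**Case (2): averaged positives.** Appendix B of Ko et al. (2022) works with the variant $\mathbb E\log(1+MS^-/S^+)$. Let $N=1$ and $P=Q$, so that constant scores are stationary. A softmax with fixed probabilities $\pi_i$ over i.i.d. keys contributes $(1-\sum_i\pi_i^2)\operatorname{Var}_P(h)$ to the Hessian. Here the negative has probability $\frac12$ and each positive has probability $\frac1{2M}$, against $\frac1M$ among the positives alone. The Hessian is therefore $\frac{3-M}{4M}\operatorname{Var}_P(h)$. For $M\ge4$, constant scores are a strict local *maximum*, and minimizers favor some keys even though there is no signal.

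## 5 Conclusion

The NCA contrastive loss is nonconvex, yet it has a single stationary point, and that point ranks keys optimally. Extra positives change the scale of the scores and the information that the loss measures. These results concern the population loss on a finite space, with free scores or two wide encoders. They do not cover finite samples or a shared encoder constrained to the sphere. For $\mathcal L_{M,N}+\mathcal L_{1,N}$, we leave the range $5\le M\le99$ open.

## Appendix A: Derivation of the Gradient and the Hessian

We work with a general design $\Gamma$ and define
$$
A=\Gamma_b(\phi,\psi),\qquad B=\Gamma_a(\phi,1)-\Gamma_a(\phi,\psi).
$$
For $\Gamma=a^Mb^N$ these agree with (2).

**Gradient.** Frullani's integral gives $\log(1+S^-/S^+)=\int_0^\infty e^{-sS^+}(1-e^{-sS^-})\,ds/s$. By independence,
$$
\mathcal L_\Gamma=\int_0^\infty\big[\Gamma(\phi,1)-\Gamma(\phi,\psi)\big]\frac{ds}{s}.
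$$
For $y\in\mathcal Y_+$ we have $\partial\phi/\partial w_y=-sp_ye^{-sw_y}$ and $\partial\psi/\partial w_y=-sq_ye^{-sw_y}$. Exponential decay justifies differentiating under the integral, which gives (3) for $\mathcal L_\Gamma$.

**Hessian.** Fix $h\in\mathbb R^{\mathcal Y_+}$. For $R\in\{P,Q\}$, let $R_s(y)=R(y)w_ye^{-sw_y}$, a finite measure on $\mathcal Y_+$. Let $\sigma_R(s)$ be its total mass, so that $\sigma_P=-\phi'$ and $\sigma_Q=-\psi'$. Let $\mu_R(s)$ be the mean of $h$ under $R_s/\sigma_R(s)$, and put
$$
V_R(s)=\sum_yR_s(y)\big(h_y-\mu_R(s)\big)^2=\min_{c\in\mathbb R}\sum_yR_s(y)(h_y-c)^2 .
$$

**Lemma A.1.** *At every $\theta$,*
$$
\nabla^2\mathcal L_\Gamma[h,h]=\int_0^\infty s\Big[B'V_P-A'V_Q+\Gamma_{ab}(\phi,\psi)\,\sigma_P\sigma_Q(\mu_P-\mu_Q)^2\Big]ds. \tag{S1}
$$

*Proof.* Consider a batch with weights $W_i$, total weight $S$, and values $h_i$. The second derivative of $\log\sum_iW_ie^{vh_i}$ at $v=0$ is
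$$
\frac1{S^2}\sum_{i<j}W_iW_j(h_i-h_j)^2=\int_0^\infty se^{-sS}\sum_{i<j}W_iW_j(h_i-h_j)^2\,ds .
$$
Take expectations. A pair with laws $R,R'$ contributes
$$
E_{RR'}=\sum_{y,y'}R_s(y)R'_s(y')(h_y-h_{y'})^2=\sigma_{R'}V_R+\sigma_RV_{R'}+\sigma_R\sigma_{R'}(\mu_R-\mu_{R'})^2,
$$
and every other member of the batch contributes a factor $\phi$ or $\psi$. Counting pairs in $\log(S^++S^-)-\log S^+$, the integrand is $s$ times
$$
\tfrac12\big[\Gamma_{aa}(\phi,\psi)-\Gamma_{aa}(\phi,1)\big]E_{PP}+\Gamma_{ab}(\phi,\psi)E_{PQ}+\tfrac12\Gamma_{bb}(\phi,\psi)E_{QQ}.
$$
The coefficient of $V_P$ is $[\Gamma_{aa}(\phi,\psi)-\Gamma_{aa}(\phi,1)]\sigma_P+\Gamma_{ab}\sigma_Q$, which equals $B'$. The coefficient of $V_Q$ is $\Gamma_{ab}\sigma_P+\Gamma_{bb}\sigma_Q$, which equals $-A'$. ∎

## Appendix B: Uniqueness

### B.1 Solving the renewal equation

**Lemma B.1.** *Let $A,B$ be smooth on $[0,\infty)$. Suppose that $A$ is positive and log-convex, $B(0)=0$, and $B/A$ is nondecreasing. Then $B=A*k$ for a continuous $k\ge0$.*

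*Proof.* The function $\lambda=-A'/A$ is nonincreasing. Consider the Volterra equation
$$
A(0)k(s)=B'(s)+\lambda(s)B(s)+\int_0^s\big[\lambda(s-u)-\lambda(s)\big]A(s-u)k(u)\,du .
$$
Its forcing term equals $A\cdot(B/A)'\ge0$, and its kernel is continuous and nonnegative. Its Neumann series therefore converges locally uniformly to a continuous solution $k\ge0$.

Rearranged, the equation reads $(A*k)'+\lambda\,(A*k)=B'+\lambda B$. So $F=B-A*k$ satisfies $F'=-\lambda F$ and $F(0)=0$, which gives $F=0$. ∎

Let $\Gamma$ be regular. We check the hypotheses at an arbitrary $\theta$.

- $A$ is a nonzero, nonnegative combination of functions $e^{-cs}$ with $c\ge0$. Hence it is positive, nonincreasing and log-convex.
- $B$ is bounded. Since $\psi(0)=1$ and $\psi(s)<1$ for $s>0$, we have $B(0)=0$ and $B(s)>0$ for $s>0$.
- The numerator of $\rho$ is nonnegative and nonincreasing in $b$, and the denominator is positive and nondecreasing in $b$. With regularity, $\rho$ is nonincreasing in both arguments. As $\phi$ and $\psi$ decrease, $B/A=\rho(\phi,\psi)$ is nondecreasing.

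Thus $B=A*k$ with $k\ge0$ and $k\not\equiv0$. Tonelli's theorem gives $\hat B=\hat A\hat k$ on $(0,\infty)$. By (3), $\theta$ is stationary if and only if (4) holds.

### B.2 Bridging the renewal equation and the Hessian

**Lemma B.2.** *Let $\Gamma$ be regular and $\theta$ stationary. Then (5) holds for $\mathcal L_\Gamma$, and its right side is positive for every nonconstant $h$.*

*Proof.* Multiplying (4) by $p_yw_ye^{-tw_y}$ gives $Q_t=\int_0^\infty k(u)P_{t+u}\,du$. Therefore
$$
V_Q(t)=\int_0^\infty k(u)\sum_yP_{t+u}(y)\big(h_y-\mu_Q(t)\big)^2du\ \ge\ \int_0^\infty k(u)V_P(t+u)\,du .
$$
Multiply by $-tA'(t)\ge0$ and integrate over $t$. With $D=(-tA')*k\ge0$, Tonelli's theorem gives
$$
\int_0^\infty-tA'(t)V_Q(t)\,dt\ \ge\ \int_0^\infty D(s)V_P(s)\,ds .
$$
The last term of (S1) is nonnegative, so
$$
\nabla^2\mathcal L_\Gamma[h,h]\ \ge\ \int_0^\infty\big(sB'(s)+D(s)\big)V_P(s)\,ds. \tag{S2}
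$$

Now write $s=(s-u)+u$ inside the convolution $B=A*k$. This gives $sB=(tA)*k+C$. Differentiating,
$$
B+sB'=(A+tA')*k+C'=B-D+C'.
$$
Hence $sB'+D=C'$. We have $0\le C\le sB$, and $V_P$ decays exponentially. Integration by parts in (S2) thus has no boundary terms, and the right side equals $-\int_0^\infty CV_P'\,ds$.

Since $\sum_yP_s(y)(h_y-\mu_P(s))=0$, the derivative of $\mu_P$ does not contribute to $V_P'$, and
$$
-V_P'(s)=\sum_yp_yw_y^2e^{-sw_y}\big(h_y-\mu_P(s)\big)^2 .
$$
This proves (5). If $h$ is nonconstant, the sum is positive for every $s$. The function $C$ is continuous, nonnegative and not identically zero, so the integral is positive. ∎

### B.3 Proofs of Theorems 3.1 and 3.3

Theorem 3.1 is the case $\Gamma=a^Mb^N$ of Theorem 3.3. Assume $|\mathcal Y_+|\ge2$, since otherwise (a) and (b) are trivial. We work on $H=\{\theta:\sum_y\theta_y=0\}$, which contains every gradient.

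**Coercivity.** Let $y$ and $y'$ have the lowest and highest scores in $\mathcal Y_+$. The event that all positives equal $y$ and the first negative equals $y'$ gives
$$
\mathcal L_{m,n}(\theta)\ \ge\ p_y^mq_{y'}\log\big(1+e^{\theta_{y'}-\theta_y}/m\big).
$$
So $\mathcal L_\Gamma$ has compact sublevel sets in $H$ and attains its minimum.

**Convergence.** The Hessian of a log-sum-exp is a variance of $h$, so it lies in $[0,\|h\|_2^2]$. Hence $\|\nabla^2\mathcal L_\Gamma\|\le\Gamma(1,1)$. Let $T(\theta)=\theta-\eta\nabla\mathcal L_\Gamma(\theta)$ with $0<\eta\le1/\Gamma(1,1)$. Then
$$
\mathcal L_\Gamma(T\theta)\le\mathcal L_\Gamma(\theta)-\tfrac\eta2\|\nabla\mathcal L_\Gamma(\theta)\|^2 .
$$
Every orbit of $T$ is therefore bounded and has a stationary accumulation point. By Lemma B.2, the Jacobian of $T$ at a stationary point is symmetric with eigenvalues in $[0,1)$ on $H$. So $T$ is a contraction near that point, and the orbit converges to it.

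**Uniqueness.** The basins of attraction of the stationary points are open, nonempty and disjoint, and they cover the connected space $H$. There is thus exactly one stationary point, which must be the global minimizer. This proves (a) and (b).

Part (c) follows from Section B.1, since $\hat k$ is strictly decreasing. ∎

### B.4 Proof of Corollary 3.2

We use the standard rank argument for factorized models (cf. Laurent & von Brecht, 2018). Write the score matrix as $\Theta=FG^T$, where $F$ and $G$ have rows $f(x)$ and $g(y)$. Let $\Delta$ be the gradient of the loss in $\Theta$. We show that $\Delta=0$ when $d\ge|\mathcal X|$. The case $d\ge|\mathcal Y|$ is symmetric.

If $F$ has rank $|\mathcal X|$, the first-order condition $\Delta^TF=0$ gives $\Delta=0$. Otherwise $Fv=0$ for some unit vector $v$. For arbitrary vectors $a,b$ and $c\in\mathbb R$,
$$
(F+\epsilon av^T)(G+\epsilon c\,bv^T)^T=\Theta+\epsilon\,a(Gv)^T+\epsilon^2c\,ab^T .
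$$
The second derivative of the loss along this line is $2c\,a^T\Delta b$ plus a term independent of $c$. It is nonnegative for all $c$, so again $\Delta=0$.

By Theorem 3.1(a), each row of $\Theta$ minimizes its anchor's loss. If $g(y)=g(y')$, then $y$ and $y'$ have equal scores in every row. By Theorem 3.1(c), they have equal likelihood ratios for every anchor. ∎

## Appendix C: Verification of Table 1

If $\Gamma=\gamma_+(a)\gamma_-(b)$, then
$$
\rho=\frac{\gamma_+'(a)}{\gamma_+(a)}\cdot\frac{\gamma_-(1)-\gamma_-(b)}{\gamma_-'(b)},
$$
so log-concavity of $\gamma_+$ suffices. This covers the first two rows.

For the fourth row, let $\gamma_+=a^M+\alpha a$ and $z=a^{M-1}$. Then
$$
(\gamma_+')^2-\gamma_+\gamma_+''=Mz^2+M(3-M)\alpha z+\alpha^2 .
$$
Every term is nonnegative for $M\le3$. For $M=4$ the expression is $(2z-\alpha)^2$.

For the third row, put $\xi=\tau a$ and $\zeta=\bar\tau b$. Then
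$$
\rho=\frac{\tau}{\bar\tau}\cdot\frac{(\ell-1)\int_\zeta^{\bar\tau}(\xi+v)^{\ell-2}\,dv}{(\xi+\zeta)^{\ell-1}-\zeta^{\ell-1}} .
$$
For $b=1$ this vanishes. For $b<1$, the logarithmic derivative in $\xi$ is at most $(\ell-2)/(\xi+\zeta)$ for the numerator and at least $(\ell-1)/(\xi+\zeta)$ for the denominator. So $\rho$ is nonincreasing in $a$. ∎

## Appendix D: Proofs for Section 4

### D.1 Proof of Proposition 4.1

At $P=Q$ and $\theta=0$ we have $\phi=\psi=e^{-s}$, and so
$$
\hat A(z)/\hat B(z)=(z+M-1)/M .
$$
By (3), $\theta=0$ is stationary. Theorem 3.1(a) and the implicit function theorem give $\theta^\star=O(\epsilon)$ in $H$.

The function $F(v)=\log(\hat A(e^v)/\hat B(e^v))$ is jointly smooth in $(v,P,\theta)$, and $F'=1/M$ at $(0,Q,0)$. Stationarity says that $\log r_y=F(\theta_y^\star)$. The mean value theorem now gives
$$
\log r_y-\log r_{y'}=\big(1/M+O(\epsilon)\big)(\theta^\star_y-\theta^\star_{y'}),
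$$
which implies the claim. ∎

### D.2 Proof of Theorem 4.2

**Lower bound.** We adapt the exchangeability argument of Poole et al. (2019). Fix $\theta$ and let $Z=S^+/(S^++S^-)$. Then
$$
\frac Z{r_{\max}}\le\sum_{j=1}^M\frac1{r_{Y_j^+}}\cdot\frac{w_{Y_j^+}}{w_{Y_j^+}+S^-}.
$$
Each summand has expectation $\sum_{y\in\mathcal Y_+}q_y\,\mathbb E\frac{w_y}{w_y+S^-}$. This is the expected share of one among $N+1$ i.i.d. negatives, with $0/0=0$, so it is at most $1/(N+1)$. Therefore
$$
\mathbb E\Big[Z\Big(1+\frac N{Mr_{\max}}\Big)\Big]\le1+\frac N{N+1}<2 .
$$
Jensen's inequality gives $\Lambda-\mathcal L_{M,N}(\theta)\le\log2$.

**Upper bound.** We use the quantile representation of best-of-$M$ sampling (see Beirami et al., 2024). Partition $[0,1]$ into consecutive intervals $I_y$ of length $p_y$, in increasing order of $r$. Draw independent uniform variables $U_j$, and let $Y_j^+=y$ when $U_j\in I_y$. The weights $w=P^{(M)}/Q$ satisfy
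$$
\mathbb E_Qw=1,\qquad w_y=r_y\,\mathbb E\big[MU_1^{M-1}\mid U_1\in I_y\big].
$$
With $U_{\max}=\max_jU_j$, it follows that
$$
S^+\ \ge\ \mathbb E\big[Mr_{\max}U_{\max}^{M-1}\,\big|\,Y_1^+,\dots,Y_M^+\big].
$$
The function $\log(1+S^-/S^+)$ is concave in $S^-$, and convex and decreasing in $S^+$. Two applications of Jensen's inequality give
$$
\mathcal L_{M,N}\le\mathbb E\log\Big(1+\frac N{S^+}\Big)\le\mathbb E\log\Big(1+\frac N{Mr_{\max}U_{\max}^{M-1}}\Big)\le\Lambda-(M-1)\,\mathbb E\log U_{\max}.
$$
Finally, $\mathbb E\log U_{\max}=-1/M$. ∎

### D.3 Proof of Theorem 4.3

**Construction.** Take a key $0$ that is never positive, a common key $\ast$, and rare keys $j=1,\dots,J$. For $\kappa>0$ and small $\epsilon,\delta>0$, set
$$
(p_0,p_\ast,p_j)=(0,\ 1-J\kappa\epsilon,\ \kappa\epsilon),\qquad (q_0,q_\ast,q_j)=\big(1-\delta,\ \delta(1-J\epsilon),\ \delta\epsilon\big).
$$
Normalize $w_\ast=1$. All limits below are uniform on compact sets of $(w_1,\dots,w_J)\in(0,\infty)^J$.

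The loss vanishes when every negative equals $0$. As $\delta\to0$, the rescaled loss $(\mathcal L_{M,N}+\mathcal L_{1,N})/(N\delta)$ therefore tends to the corresponding loss $\mathcal L^\epsilon$ with one negative, conditioned to differ from $0$. In $\mathcal L^\epsilon$, batches with two or more rare draws have probability $O(\epsilon^2)$. Hence
$$
\mathcal L^\epsilon=c_\epsilon+\epsilon\sum_{j=1}^J\Phi(w_j)+O(\epsilon^2),\qquad \Phi=\Phi_0+\kappa\Phi_1,
$$
where $c_\epsilon$ does not depend on $w$, and
$$
\Phi_0(w)=\log(1+w)+\log\Big(1+\frac wM\Big),\qquad \Phi_1(w)=\log\Big(1+\frac1w\Big)+M\log\Big(1+\frac1{w+M-1}\Big).
$$
The term $\Phi_0$ comes from a rare negative, and $\Phi_1$ from a rare positive.

**Two wells.** The derivative $\Phi'(w)$ has the sign of $R(w)-\kappa$, where
$$
R(w)=\frac{\frac1{w+1}+\frac1{w+M}}{\frac1{w(w+1)}+\frac M{(w+M-1)(w+M)}} .
$$
For $M\ge100$ we have the following.

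- $R(1)=1$.
- $R(15)>6$, because this inequality is equivalent to $3M^2-313M+1750>0$.
- $R(M/2)<6$, because the numerator is below $8/(3M)$ and the denominator is above $4/(9M)$.
- $R(W)>6$ for some $W>M/2$, because $R(w)\to\infty$.

Let $I_1=[1,15]$ and $I_2=[M/2,W]$. For $\kappa$ near $6$, the derivative $\Phi'$ is negative at both left endpoints and positive at both right endpoints. So $u_i(\kappa)=\min_{I_i}\Phi$ is strictly below the values at the endpoints of $I_i$.

Since $\min_{I_1}\Phi_1>\max_{I_2}\Phi_1$, the difference $u_1-u_2$ is strictly increasing in $\kappa$. We may therefore fix $\kappa$ near $6$ with $u_1\ne u_2$.

**Counting.** On each of the $2^J$ disjoint boxes $I_{i_1}\times\dots\times I_{i_J}$, the minimum of $\sum_j\Phi(w_j)$ is strictly below its minimum on the boundary. One box has a strictly smaller minimum than all the others.

Choose $\epsilon$ small, and then $\delta$ small. These finitely many strict inequalities then hold for $\mathcal L_{M,N}+\mathcal L_{1,N}$ as well. Each box contains an interior local minimum, and in $2^J-1$ of the boxes it is not global. ∎
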